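# Explaining Multi-Class Naive Bayes and Other Linear Classifiers in Fixed-Parameter Incremental Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PI-explanations of a two-class Naive Bayes Classifier (NBC), or of any two-class linear classifier, can be listed with polynomial delay [14]. With $K$ classes, the task becomes that of listing the minimal 0/1 solutions of $K-1$ covering inequalities. The standard approach to this problem uses hypergraph dualization, at a quasi-polynomial cost per solution. This paper shows that the problem is fixed-parameter tractable in $K$. Given $N$ PI-explanations, a deterministic algorithm finds another one, or proves that none exists, in time $2^{O(K)}N^{10}$ times a fixed polynomial in the input length. A second algorithm has no exponential factor, and its running time has degree $O(\log K)$. Both results hold for arbitrary weights, and they also apply to multidimensional knapsacks and to conjunctions of regular Boolean functions. Under the Exponential Time Hypothesis, the factor $2^{O(K)}$ cannot be lowered to $2^{K^{o(1)}}$.

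## 1 Introduction

Some methods for explaining the predictions of Machine Learning (ML) models give no guarantee on their output [13, 17], while others compute explanations that are provably correct. The central notion for the latter is the *PI-explanation* [18], or abductive explanation [8]. This is a subset-minimal set of feature values that forces the prediction. A prediction can have many PI-explanations, and some applications need all of them, for example to rank features by how often they occur [14].

For NBCs and other linear classifiers with two classes, Marques-Silva, Gerspacher, Cooper, Ignatiev and Narodytska [14] reduced the problem to a single linear inequality, and listed the PI-explanations with log-linear delay. They asked which extensions of their model remain tractable. The most common extension is to allow $K>2$ classes, a case for which compilation methods have also been developed [19]. One explanation is then still easy to find, but enumeration changes in nature. The two-class algorithm sorts the features by importance, whereas each of the $K-1$ losing classes sorts them in its own way.

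The resulting problem is much older than this application. Lawler, Lenstra and Rinnooy Kan [12] listed the maximal packings of one knapsack efficiently, and conjectured that general systems of such inequalities are intractable. Boros, Elbassioni, Gurvich, Khachiyan and Makino [1] reduced the search for the next solution of a system to hypergraph dualization, which takes quasi-polynomial time [7]. With the recent algorithm of Elbassioni, Gajjala and Ray [5], the cost is $M^{O(\sqrt{\log M/\log\log M})}$, where $M$ is the combined size of the system and of the solutions already found. Kobayashi, Kurita and Wasa [11] showed that dualization has no polynomial algorithm under the Exponential Time Hypothesis (ETH).

These results do not determine the role of $K$. The upper bound stays superpolynomial when $K$ is small, and the lower bound uses very many inequalities. For the related parameter of hypergraph edge size, Mary [15] proved that, under ETH, the degree of the running time must grow linearly with the parameter.

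This paper shows that, for linear classifiers, the degree need not depend on $K$ at all. Let $n$ be the number of features, $L$ the input length, and $N$ the number of explanations already known. First, the next explanation can be found in time
$$2^{O(K)}\,N^{10}\,L^{O(1)}$$
(Theorem 1). This is polynomial even for $K=O(\log(LN))$. Second, it can be found in time $(nN)^{O(\log K)}L^{O(1)}$ (Theorem 2), which improves on the bound from [1, 5] whenever $\log K=o(\sqrt{\log M/\log\log M})$. The reductions of [11, 15] imply that both dependences on $K$ are necessary in a weaker form (Theorem 3).

The proofs build on several earlier ideas. Exchange arguments for regular functions are classical [1, 16]. The plan of following a canonical path of forced decisions, trying a few completions of each prefix, and using multiplicative weights when they fail, appears in [5]. Discarding a constant fraction of the constraints at each step is standard for hypergraphs [2, 7]. Proposition 3 adapts arguments on small winning committees in elections [3, 10]. There are two new steps. By treating classes as voters and features as candidates, we show that two known explanations suffice for a completion. We then show that, although the orders are unrelated, the prefixes on which completion can fail number only $2^{O(K)}N^7$.

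Section 2 fixes the notation. Section 3 defines multi-class linear classifiers and develops the algorithms. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the appendix.

## 2 Preliminaries

**Explanations of ML models.** Write $[t]=\{1,\dots,t\}$, with $[0]=\emptyset$. Write $S+u$ for $S\cup\{u\}$ and $S-u$ for $S\setminus\{u\}$. Logarithms are in base 2.

The features $e_1,\dots,e_n$ are indexed by $\mathcal E=[n]$. Each ranges over a finite set or a closed bounded interval, and $\mathbb E$ is the product of these domains. A decision function $\tau$ maps $\mathbb E$ to a set of $K\ge2$ classes. Fix an instance $\mathbf a\in\mathbb E$ and number the classes $0,\dots,r$, where $r=K-1$, so that $\tau(\mathbf a)=0$. The classes in $[r]$ are the *rivals*. A set $S\subseteq\mathcal E$ is *sufficient* if
$$\forall(\mathbf e\in\mathbb E).\ \bigwedge\nolimits_{i\in S}(e_i=a_i)\ \rightarrow\ \tau(\mathbf e)=0. \tag{1}$$
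A PI-explanation is a subset-minimal sufficient set.

**Naive Bayes Classifier (NBC).** An NBC predicts a class $c$ that maximizes
$$\log\Pr(c)+\sum\nolimits_i\log\Pr(e_i\mid c). \tag{2}$$
The features are categorical and the probabilities are positive rationals. Here and below, ties are broken by a fixed order of the classes.

**Running example.** Consider four Boolean features and three classes, with scores
$$\nu_0=0,\qquad \nu_1=4.5-4e_1-3e_2-2e_3-e_4,\qquad \nu_2=4.5-e_1-2e_2-3e_3-4e_4 .$$
The class with the highest score is predicted. For $\mathbf a=(1,1,1,1)$ this is class 0.

## 3 Explaining Multi-Class Extended Linear Classifiers

We first isolate the two properties of linear classifiers that the algorithms need, and then describe the algorithms.

### 3.1 Multi-Class Extended Linear Classifiers

Extending the definition in [14], a $K$-class *extended linear classifier* (XLC) predicts a class $c$ that maximizes
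$$\nu_c(\mathbf e)=w_c+\sum\nolimits_{i\in\mathcal E}\phi_{c,i}(e_i). \tag{3}$$
Here $\phi_{c,i}$ is a table if feature $i$ is categorical, and a linear function if it is real-valued. This covers multinomial logistic regression, multi-class linear support vector machines and, by (2), NBCs. The input data are rational, and $L\ge\max(n,K)$ is the bit length of the classifier and the instance.

**Reducing XLCs to regular systems.** For each rival $j$, let $\psi^j_i=\phi_{0,i}-\phi_{j,i}$, and define
$$\delta^j_i=\psi^j_i(a_i)-\min_x\psi^j_i(x)\ \ge 0,\qquad \Phi^j=\sum\nolimits_i\delta^j_i-\bigl(\nu_0(\mathbf a)-\nu_j(\mathbf a)\bigr).$$
These are the quantities of [14], computed once per rival. Let $\mathcal F_j$ be the family of sets $S$ with
$$\sum\nolimits_{i\in S}\delta^j_i>\Phi^j, \tag{4}$$
where $>$ is replaced by $\ge$ if class 0 wins ties against $j$. Let $\prec_j$ order the features by non-decreasing $\delta^j_i$, breaking ties by index. If $v\prec_j u$, we say that $v$ is *lighter* than $u$ for $j$.

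**Proposition 1.** *A set is sufficient if and only if it belongs to every $\mathcal F_j$. Moreover, for each $j$:*

- **(M)** *if $S\in\mathcal F_j$ and $S\subseteq S'$, then $S'\in\mathcal F_j$;*
- **(R)** *if $S\in\mathcal F_j$, $v\in S$, $u\notin S$ and $v\prec_j u$, then $S-v+u\in\mathcal F_j$.*

Any $r$ families and linear orders that satisfy (M) and (R) form a *regular system*. Its sufficient sets are those in all $r$ families. The algorithms below use only the orders and membership tests. For an XLC, both take time $L^{O(1)}$. For an NBC they amount to comparing products of rationals, so no logarithm has to be rounded.

*Example 1.* In the running example, $\delta^1=(4,3,2,1)$, $\delta^2=(1,2,3,4)$ and $\Phi^1=\Phi^2=4.5$. The PI-explanations are $\{1,4\}$ and $\{2,3\}$. No single inequality accepts both of them and rejects both $\{1,2\}$ and $\{3,4\}$, because the two pairs of sets have the same total weight.

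### 3.2 Explaining Multi-Class XLCs

Let $\mathcal X$ be a list of $N\ge1$ distinct sufficient sets. Call a set *fresh* if it is sufficient and contains no listed set. The problem **Next** is to find a fresh set or report that there is none.

Solving Next is enough for enumeration. Any sufficient set can be shrunk to a PI-explanation by trying to delete each feature once. Shrinking $\mathcal E$ gives the first explanation. If $\mathcal X$ consists of PI-explanations, then every fresh set shrinks to a new one, and every unlisted PI-explanation is fresh.

**Witnesses.** Suppose that $T$ is fresh and $T+v$ is not. Then some $G\in\mathcal X$ satisfies $v\in G\subseteq T+v$. We call $G$ a *witness* of $v$. A witness shows that $G-v\subseteq T$. If it omits a feature that $T$ needs against rival $j$, it also shows that the rest of $T$ is light for $j$.

**Proposition 2.** *Let $d\in T$, $v\notin T$ and $T-d\notin\mathcal F_j$. Let $G\subseteq T+v$ be sufficient, with $d\notin G$. Then $u\prec_j v$ for every $u\in T\setminus G$ other than $d$.*

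**Choosing two light features.** The lighter $v$ is, the more Proposition 2 says. With one rival, we would take the lightest feature outside $T$. With several rivals, no feature need be light for most of them, as in Condorcet's paradox. However, a suitable pair always exists.

**Proposition 3.** *Let $\emptyset\ne D\subseteq\mathcal E$, let $\pi$ be a probability distribution on $[r]$, and let $\varepsilon\ge0$. For each $v\in D$, let $J_v\subseteq[r]$ satisfy $\pi(J_v)\ge1-\varepsilon$. Then there are $v_1,v_2\in D$, possibly equal, such that every $u\in D$ satisfies*
$$\pi\bigl\{\,j:\ j\in J_{v_k}\text{ and }v_k\preceq_j u\text{ for some }k\in\{1,2\}\bigr\}\ \ge\ \tfrac16-\varepsilon .$$

**Completing a prefix.** Suppose that the first $t$ features have been decided, and that $B\subseteq[t]$ is the set picked. Choose $G_1,G_2\in\mathcal X$, features $v_1,v_2\in\mathcal E$, and sets $J_1,J_2\subseteq[r]$. Let
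$$W=\{u\in\mathcal E:\ u\prec_j v_k\text{ for all }k\in\{1,2\}\text{ and all }j\in J_k\}.$$
The set
$$B\ \cup\ \Bigl(\bigl((G_1-v_1)\cup(G_2-v_2)\cup W\bigr)\setminus[t]\Bigr) \tag{5}$$
is a *completion of $B$ at $t$*. There are at most $4^rn^2N^2$ completions.

A *$j$-head* of $B$ is a set $A\subseteq B$, possibly empty, that consists of the $|A|$ heaviest elements of $B$ for $j$. We say that $B$ is *covered at $t$* if it can be written as $A_1\cup\dots\cup A_r$, with each $A_j$ a $j$-head, in such a way that for every distribution $\pi$ on $[r]$ some $G\in\mathcal X$ satisfies
$$G\cap[t]\subseteq B\qquad\text{and}\qquad\pi\{j: A_j\subseteq G\}\ge\tfrac16 . \tag{6}$$
This notion is used only in the analysis, and is never tested.

**Proposition 4.** *Suppose that a fresh set exists. Let $T^*$ be the one whose indicator vector is lexicographically smallest, and let $B_t=T^*\cap[t]$. Then, for each $0\le t\le n$, the set $B_t$ is covered at $t$ or has a fresh completion at $t$.*

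*Example 2.* In the running example, let $\mathcal X=\{\{2,3\}\}$. Then $T^*=\{1,4\}$. The prefix $B_1=\{1\}$ is not covered, since no listed set contains feature 1. Take $G_1=G_2=\{2,3\}$, $v_1=v_2=3$ and $J_1=J_2=\{1\}$. Then $W=\{4\}$, and (5) is the fresh set $\{1,2,4\}$.

**Listing the covered prefixes.** Guessing one listed set for each head would cost $N^r$. Condition (6) suggests that far fewer choices matter, because one listed set contains many heads at once. This is the intuition behind Shearer's inequality [4]. The difficulty is that we do not know where each head ends, and guessing the ends would cost $n^r$. We avoid this by searching for any set that lies between $A_j$ and $B$.

Fix $t$ and $j$, and list $[t]$ as $u_1\succ_j\dots\succ_j u_t$. The *word* of $G\in\mathcal X$ is the 0/1 string whose $i$th letter is 1 exactly when $u_i\in G$. The trie $\Theta_j$ is the tree whose nodes are all prefixes of these words, each joined to its one-letter extensions. A node $x$ represents the set $P(x)=\{u_i:x_i=1\}$.

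Let $\omega$ assign positive integer weights to the listed sets, with total $\omega(\mathcal X)$. For a set $C$ of nodes, let $\omega(C)$ be the total weight of the listed sets whose full word lies in $C$. The *pieces* of $(\Theta_j,\omega)$ are defined by the usual centroid decomposition:

- The whole trie is a piece.
- In each piece $C$, choose a *centre* $x$ such that every connected component of $C-x$ has weight at most $\omega(C)/2$. The components of positive weight are again pieces.

The *level* of a piece $C$ is $\lfloor\log(\omega(\mathcal X)/\omega(C))\rfloor$.

Algorithm 1 picks one piece per rival and pays its level from a budget. It then raises the weights in that piece, which makes later choices cheaper when they involve the same listed sets.

```
Algorithm 1: Listing candidate prefixes

Function Prefixes(t)
1  Grow(1, ∅, all weights equal to 1, 6(r + ⌈log N⌉))

Function Grow(j, P, ω, b)
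2  if j > r then output P and return
3  for each piece C of (Θ_j, ω), with centre x and level k ≤ b, do
4      ω' ← ω
5      multiply ω'(G) by 2^k for each G whose word lies in C
6      Grow(j + 1, P ∪ P(x), ω', b − k)
```

**Proposition 5.** *Prefixes$(t)$ makes at most $2^{O(r)}N^7$ calls to Grow, and its output includes every set that is covered at $t$.*

**Enumerating explanations in fixed-parameter time.** The empty prefix is covered, and the full prefix $B_n=T^*$ is its own completion. Hence some covered prefix of $T^*$ is followed immediately by a prefix with a fresh completion. Algorithm 2 searches for that point.

```
Algorithm 2: Finding a fresh set

Function FindFresh(X)
1  for t = 1, …, n do
2      for each P output by Prefixes(t − 1) and each B in {P, P + t} do
3          for each completion T of B at t do
4              if T is fresh then return T
5  return none
```

**Theorem 1.** *For a regular system, Algorithm 2 solves Next with $2^{O(r)}N^{10}n^{O(1)}$ operations and membership tests. Hence, given $N\ge1$ PI-explanations of a $K$-class XLC, one can find another, or conclude that none exists, in time $2^{O(K)}N^{10}L^{O(1)}$. All implied constants are absolute.*

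**The case of many classes.** When $K$ is large, we first reduce the number of rivals. For $B\subseteq\mathcal E$, let $J(B)=\{j:B\notin\mathcal F_j\}$ be the set of rivals that $B$ does not yet defeat. Given $G_1,G_2\in\mathcal X$ and $v_1,v_2\in\mathcal E$, define
$$\begin{aligned}B'&=B\cup(G_1-v_1)\cup(G_2-v_2),\\ H&=\bigl\{u\in\mathcal E:\ |\{j\in J(B): v_1\preceq_j u\text{ or }v_2\preceq_j u\}|\ge\tfrac16|J(B)|\bigr\}.\end{aligned} \tag{7}$$

**Proposition 6.** *Let $B$ be contained in a fresh set, and let $J(B)\ne\emptyset$. Then, for some $G_1,G_2,v_1,v_2$, at least one of the following holds:*

1. *$B'\cup(\mathcal E\setminus H)$ is fresh;*
2. *for some $h\in H$, the set $B'+h$ is contained in a fresh set and $|J(B'+h)|\le\frac56|J(B)|$.*

Algorithm 3 repeats this step until at most $\ell$ rivals remain. It then calls Algorithm 2 on the *residual system* of $B$. This system has features $\mathcal E\setminus B$, families $\{S:S\cup B\in\mathcal F_j\}$ for $j\in J(B)$, the restricted orders, and the list $\{G\setminus B:G\in\mathcal X\}$.

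```
Algorithm 3: Reducing the number of rivals (first call: B = ∅)

Function Reduce(B)
1  if B contains a listed set then return none
2  if J(B) = ∅ then return B
3  if |J(B)| ≤ ℓ then
4      run Algorithm 2 on the residual system of B
5      return S ∪ B if it finds a set S, and none otherwise
6  for all G1, G2, v1, v2, with B' and H as in (7), do
7      if B' ∪ (E \ H) is fresh then return it
8      for each h in H with |J(B' + h)| ≤ (5/6)|J(B)| do
9          if Reduce(B' + h) finds a set then return it
10 return none
```

**Theorem 2.** *For every integer $1\le\ell\le r$, Algorithm 3 solves Next for a regular system with*
$$2^{O(\ell)}\,(nN)^{O(1+\log(r/\ell))}\,r^{O(1)}$$
*operations and membership tests. In particular, with $\ell=1$, the next PI-explanation of a $K$-class XLC is found in time $(nN)^{O(\log K)}L^{O(1)}$.*

**Other applications.** The maximal packings of a knapsack are the complements of the minimal solutions of a covering system. The two theorems therefore apply to the problem of [12].

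**Corollary 1.** *The $Q$ maximal packings of an $r$-dimensional 0/1 knapsack, with nonnegative rational data of bit length $L$, can be listed in total time $2^{O(r)}Q^{11}L^{O(1)}$, and also in total time $(nQ)^{O(1+\log r)}L^{O(1)}$. The same bounds hold for the $Q$ PI-explanations of an $(r+1)$-class XLC.*

## 4 Lower Bounds

This section assesses the dependence on $K$. ETH [9] states that, for some $\gamma>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{\gamma m})$. For a hypergraph $\mathcal H$, let $\mathrm{Tr}(\mathcal H)$ be the family of its minimal transversals. We use two known reductions from a 3-CNF formula $\varphi$ on $m$ variables.

- **(F1)** ([15, Lemma 3.1], adapting [11].) For each fixed integer $q\ge1$ and all large $m$, one can construct, in time $2^{m/q+o(m)}$, a hypergraph $\mathcal H$ with $m^{O(q)}$ vertices and at most $2^{m/q+o(m)}$ edges. The formula $\varphi$ is satisfiable if and only if some member of $\mathrm{Tr}(\mathcal H)$ has more than $2q$ vertices.
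- **(F2)** ([11]; see also [5, Section 1.2].) One can construct, in time $2^{O(m^{2/3}(\log m)^{1/3})}$, hypergraphs $\mathcal H$ and $\mathcal G\subseteq\mathrm{Tr}(\mathcal H)$. The formula $\varphi$ is satisfiable if and only if $\mathcal G\ne\mathrm{Tr}(\mathcal H)$.

Encoding each edge as a rival class transfers these results to NBCs. All of the hardness comes from (F1) and (F2).

**Theorem 3.** *Assume ETH. For $K$-class NBCs with Boolean features:*

1. *no algorithm lists all $Q$ PI-explanations in time $2^{K^{o(1)}}(LQ)^{O(1)}$;*
2. *no algorithm solves Next in time $(LN)^{O(1)+o(\sqrt{\log K/\log\log K})}$.*

## 5 Conclusions

Listing the PI-explanations of a multi-class linear classifier is fixed-parameter tractable in the number of classes. The time for each new explanation is single-exponential in $K$, and otherwise polynomial of fixed degree. Without the exponential factor, degree $O(\log K)$ is enough. The results use only one exchange order per constraint, and so they hold for every conjunction of regular functions.

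The contribution is theoretical. The exponent 10 has not been optimized, and the algorithms have not been implemented. Two questions remain open. One is whether the factor $2^{O(K)}$ can be replaced by $2^{K^\varepsilon}$, with a degree that depends on $\varepsilon$. The other is whether the dependence on $N$ can be removed, giving delay $f(K)L^{O(1)}$.

## A Appendix

### A.1 Proofs for Section 3

**Proof of Proposition 1.** Fix the features in $S$ to their values in $\mathbf a$. The other features vary independently, so the minimum of $\nu_0-\nu_j$ is attained by minimizing each free term $\psi^j_i$. This minimum is
$$\nu_0(\mathbf a)-\nu_j(\mathbf a)-\sum_{i\notin S}\delta^j_i=\sum_{i\in S}\delta^j_i-\Phi^j .$$
Hence class 0 beats rival $j$ for all values of the free features exactly when $S\in\mathcal F_j$. Condition (1) requires this for every $j$. Property (M) follows from $\delta^j_i\ge0$. Property (R) holds because $v\prec_j u$ implies $\delta^j_v\le\delta^j_u$. ∎

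**Proof of Proposition 2.** By (M), no subset of $T-d$ is in $\mathcal F_j$. Since $G\in\mathcal F_j$ and $G\subseteq T-d+v$, it follows that $v\in G$. Let $u\in T\setminus G$ with $u\ne d$. If $v\prec_j u$, then (R) gives $G-v+u\in\mathcal F_j$. This set is contained in $T-d$, a contradiction. Since $u\ne v$, we have $u\prec_j v$. ∎

**Proof of Proposition 3.** Consider the zero-sum game on $D$ with payoff
$$a(v,u)=\pi\{j:v\prec_j u\}-\pi\{j:u\prec_j v\}.$$
The matrix is skew-symmetric, so the game has value 0. By the minimax theorem, there is a distribution $\rho$ on $D$ with $\sum_v\rho(v)a(v,u)\ge0$ for all $u\in D$. This is a maximal lottery [6]. For independent $v_0\sim\rho$ and $j\sim\pi$, it satisfies $\Pr[u\prec_j v_0]\le\Pr[v_0\prec_j u]$. Therefore
$$\Pr[v_0\preceq_j u]\ge\tfrac12\qquad\text{for every }u\in D. \tag{8}$$

Say that $u$ *undercuts* the pair $(v_1,v_2)$ for $j$ if $u\prec_j v_k$ for each $k\in\{1,2\}$ with $j\in J_{v_k}$. We need a pair such that each $u\in D$ fails to undercut it with probability at least $\frac16-\varepsilon$ over $j$.

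Draw $v_0,v_1,v_2\sim\rho$ and $j\sim\pi$ independently. For $i\in\{0,1,2\}$, let $E_i$ be the event that $j\in J_{v_i}$ and that $v_i\prec_j v_k$ for every $k\ne i$ with $j\in J_{v_k}$. If two events $E_i$ and $E_k$ both held, we would have $v_i\prec_j v_k\prec_j v_i$. So the three events are disjoint. They are equally likely by symmetry, and hence $\Pr[E_0]\le\frac13$.

If $v_0$ undercuts $(v_1,v_2)$ for $j$, then either $E_0$ holds or $j\notin J_{v_0}$. This has probability at most $\frac13+\varepsilon$. By averaging, we can fix $(v_1,v_2)$ so that
$$\Pr_{v_0,j}[v_0\text{ undercuts }(v_1,v_2)\text{ for }j]\le\tfrac13+\varepsilon . \tag{9}$$

Let $u\in D$. If $v_0\preceq_j u$ and $u$ undercuts the pair for $j$, then so does $v_0$. By (8) and (9),
$$\tfrac12\le\Pr_j[u\text{ does not undercut }(v_1,v_2)\text{ for }j]+\tfrac13+\varepsilon ,$$
which is the claim. ∎

**Proof of Proposition 4.** Write $B=B_t$. Let $T$ be inclusion-maximal among the fresh sets with $T\cap[t]=B$. Such sets exist, since $T^*$ is one. Define
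$$A_j=\{d\in B:\ T-d\notin\mathcal F_j\}.$$

*The sets $A_j$ have union $B$.* Let $d\in B$. The set $T-d$ contains no listed set. It agrees with $T^*$ on the features before $d$ and omits $d$, so it is lexicographically smaller than $T^*$. It is therefore not fresh, and so it is not sufficient. Hence $d\in A_j$ for some $j$.

*Each $A_j$ is a $j$-head.* Let $d\in A_j$ and $d'\in B$, with $d\prec_j d'$. If $T-d'\in\mathcal F_j$, then replacing $d$ by $d'$ gives $T-d\in\mathcal F_j$ by (R), which is false. So $d'\in A_j$.

Now suppose that $B$ is not covered at $t$. Then there is a distribution $\pi$ such that
$$\pi\{j:A_j\subseteq G\}<\tfrac16\qquad\text{for all }G\in\mathcal X\text{ with }G\cap[t]\subseteq B. \tag{10}$$
We show that $T$ is a completion of $B$. Let $D=\mathcal E\setminus([t]\cup T)$. If $D=\emptyset$, take $J_1=J_2=\emptyset$. Then $W=\mathcal E$, and (5) equals $T$.

Otherwise, by the maximality of $T$, each $v\in D$ has a witness $G_v\subseteq T+v$. Since $v>t$, we have $G_v\cap[t]\subseteq B$. Let
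$$J_v=\{j:A_j\not\subseteq G_v\}.$$
By (10), $\varepsilon=\max_{v\in D}(1-\pi(J_v))$ is less than $\frac16$. Take $v_1,v_2$ from Proposition 3. Let $T'$ be the completion (5) defined by these two features, their witnesses $G_{v_1},G_{v_2}$, and the sets $J_{v_1},J_{v_2}$. Both $T$ and $T'$ meet $[t]$ in $B$, so it remains to compare them after $t$.

*$T'\subseteq T$.* Both sets $G_{v_k}-v_k$ are contained in $T$. Since $\frac16-\varepsilon>0$, for each $u\in D$ there are $k$ and $j\in J_{v_k}$ with $v_k\preceq_j u$. Thus $W\cap D=\emptyset$, which means that $W\setminus[t]\subseteq T$.

*$T\subseteq T'$.* Let $u\in T$ with $u>t$. Note that $u\ne v_1,v_2$. If $u$ belongs to one of the two witnesses, then $u\in T'$. Otherwise, consider any $k\in\{1,2\}$ and $j\in J_{v_k}$, and choose $d\in A_j\setminus G_{v_k}$. Then $T-d\notin\mathcal F_j$, and $d\ne u$ because $d\le t$. Proposition 2 gives $u\prec_j v_k$. Hence $u\in W$, and so $u\in T'$. ∎

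**Proof of Proposition 5.** A centre exists in every piece $C$. To find one, start at any node and move into a component of weight above $\omega(C)/2$ for as long as there is one. At most one side of an edge can have such weight, so the walk never turns back and must stop. We use two facts about pieces.

**(a)** *There are fewer than $2^{k+1}$ pieces of level $k$.* Any two pieces are disjoint or nested, and a piece strictly inside another has at most half its weight. Pieces of the same level are therefore disjoint. Each piece of level $k$ weighs more than $2^{-k-1}\omega(\mathcal X)$.

**(b)** *Every connected set $\Sigma$ of nodes with positive weight lies in a piece whose centre belongs to $\Sigma$.* Take a smallest piece that contains $\Sigma$. If its centre were outside $\Sigma$, then $\Sigma$ would lie in one component of the remainder. That component would have positive weight, and so would be a smaller piece.

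*Number of calls.* Let $s=6(r+\lceil\log N\rceil)$ be the initial budget. By (a), the number of calls reached after $i\le r$ choices is at most
$$\sum_{k_1+\dots+k_i\le s}\ \prod_{j=1}^i2^{k_j+1}\ \le\ 2^{7s/6}\Bigl(\sum_{k\ge0}2^{1-k/6}\Bigr)^{i}\ \le\ 2^{7r}(2N)^7\,19^{i}.$$
The first inequality multiplies each term by $2^{7(s-\sum k_j)/6}\ge1$ and then drops the constraint on the sum. Summing over $i$ gives $2^{O(r)}N^7$.

*Every covered set is reached.* Let $B$ be covered at $t$, with heads $A_1,\dots,A_r$. Let
$$\mathcal X_j=\{G\in\mathcal X:\ A_j\subseteq G\cap[t]\subseteq B\}.$$
This family is nonempty, by (6) with $\pi$ concentrated on $j$.

In the order $u_1\succ_j\dots\succ_j u_t$, let $p$ be the position of the lightest element of $A_j$, with $p=0$ if $A_j=\emptyset$. Since $A_j$ is a $j$-head, $B\cap\{u_1,\dots,u_p\}=A_j$. Hence every $G\in\mathcal X_j$ satisfies $G\cap\{u_1,\dots,u_p\}=A_j$, and the words of these sets share their first $p$ letters.

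Let $\Sigma_j$ consist of all prefixes, of length at least $p$, of the words of the sets in $\mathcal X_j$. The set $\Sigma_j$ is connected through the common prefix of length $p$. It contains the full word of each $G\in\mathcal X_j$, so its weight is positive for every $\omega$. Moreover,
$$A_j\subseteq P(x)\subseteq B\qquad\text{for every }x\in\Sigma_j. \tag{11}$$

Ignore the budget for now. At step $j$, choose the piece that (b) provides for $\Sigma_j$ and the current weights, and let $k_j$ be its level. By (11), the set built along this branch is contained in $B$ and contains every $A_j$. It therefore equals $B$.

*The branch respects the budget.* A step that chooses a piece $C$ of level $k$ adds at most $2^k\omega(C)\le\omega(\mathcal X)$ to the total weight. The final total is thus at most $2^rN$. Weights never decrease, and step $j$ multiplies the weight of every $G\in\mathcal X_j$ by $2^{k_j}$. Consequently,
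$$\sum_{j:\,G\in\mathcal X_j}k_j\le r+\log N\qquad\text{for every }G\in\mathcal X. \tag{12}$$
Let $\kappa=\sum_jk_j$. If $\kappa=0$, the budget is respected. Otherwise, apply (6) with $\pi(j)=k_j/\kappa$. It gives a set $G$ for which the left side of (12) is at least $\kappa/6$. Hence $\kappa\le s$, and the algorithm follows this branch and outputs $B$. ∎

**Proof of Theorem 1.** Every returned set has been checked to be fresh. Suppose that a fresh set exists, and let $T^*$ and $B_t$ be as in Proposition 4.

Every completion of $B_n$ at $n$ equals $T^*$. So there is a smallest $t\ge1$ such that $B_t$ has a fresh completion at $t$. If $t>1$, then $B_{t-1}$ is covered at $t-1$ by Proposition 4. If $t=1$, then $B_0=\emptyset$ is covered at 0, since its heads are empty and $\mathcal X\ne\emptyset$. By Proposition 5, Prefixes$(t-1)$ outputs $B_{t-1}$. Since $B_t$ is either $B_{t-1}$ or $B_{t-1}+t$, the algorithm finds a fresh set.

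For the running time, note that $N\le2^n$, so all weights have $O(r+n)$ bits. A trie has at most $nN+1$ nodes, and hence at most that many pieces. Each call to Grow therefore takes $N^2(n+r)^{O(1)}$ operations, apart from its recursive calls.

For each $t$, there are $2^{O(r)}N^7$ sets $B$, each with at most $4^rn^2N^2$ completions. Building and checking one completion takes $N(n+r)^{O(1)}$ operations and $r$ membership tests. The total is $2^{O(r)}N^{10}n^{O(1)}$. The statement for XLCs follows from Proposition 1, by shrinking the fresh set. ∎

**Proof of Proposition 6.** Let $T$ be an inclusion-maximal fresh set that contains $B$, and let $D=\mathcal E\setminus T$. The set $\mathcal E$ contains a listed set, so $D\ne\emptyset$. Apply Proposition 3 with $\pi$ uniform on $J(B)$, with $J_v=[r]$ for all $v$, and with $\varepsilon=0$. It gives $v_1,v_2\in D$ for which $D\subseteq H$. Let $G_1,G_2$ be witnesses of $v_1,v_2$. Then $B'\subseteq T$ and $\mathcal E\setminus H\subseteq T$.

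If $T\cap H\subseteq B'$, then $T=B'\cup(\mathcal E\setminus H)$, and the first alternative holds.

Otherwise, choose $h\in(T\cap H)\setminus B'$. Then $B'+h\subseteq T$. For both values of $k$, we have $h\ne v_k$ and $h\notin G_k-v_k$, so $h\notin G_k$. Since $h\in H$, at least a sixth of the rivals $j\in J(B)$ satisfy $v_k\prec_j h$ for some $k$. For each of them, (R) gives $G_k-v_k+h\in\mathcal F_j$, and then (M) gives $B'+h\in\mathcal F_j$. Also, $J(B'+h)\subseteq J(B)$ by (M). The second alternative follows. ∎

**Proof of Theorem 2.** Lines 1 and 2 are correct by the definition of a fresh set. If both are passed, the residual system has at least one feature and one rival. It inherits (M) and (R), and its listed sets are sufficient by (M).

Let $S\subseteq\mathcal E\setminus B$. The set $S\cup B$ lies in $\mathcal F_j$ for every $j\notin J(B)$, and it contains $G$ exactly when $S$ contains $G\setminus B$. Hence $S$ is fresh in the residual system if and only if $S\cup B$ is fresh in the original one. It follows that every returned set is fresh.

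Conversely, if $B$ is contained in a fresh set, then Reduce$(B)$ finds a fresh set. This follows by induction on $|J(B)|$, using Theorem 1 when $1\le|J(B)|\le\ell$ and Proposition 6 when $|J(B)|>\ell$.

The recursion has depth at most $\lceil\log_{6/5}(r/\ell)\rceil$, and each call makes at most $n^3N^2$ further calls. By Theorem 1, the work within one call is at most $2^{O(\ell)}N^{10}(nr)^{O(1)}$. Multiplying gives the bound. ∎

**Proof of Corollary 1.** Let item $i$ have size $z^j_i\ge0$ in dimension $j$, and let $c_j\ge0$ be the capacity in that dimension. The set $\mathcal E\setminus S$ is a packing exactly when
$$\sum_{i\in S}z^j_i\ge\sum_{i\in\mathcal E}z^j_i-c_j\qquad\text{for all }j.$$
These inequalities form a regular system in which $\mathcal E$ is sufficient. Its minimal sufficient sets are the complements of the maximal packings.

For this system, or for that of an XLC, shrink $\mathcal E$ to obtain the first solution. Then solve Next $Q$ times, shrinking each fresh set and adding the result to the list. Every call has $N\le Q$, and the last one reports that no fresh set exists. Theorems 1 and 2 give the two bounds. ∎

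### A.2 Proof for Section 4

**Proof of Theorem 3.** Consider a hypergraph with nonempty edges $F_1,\dots,F_r$, where $r\ge1$. Build an NBC with one Boolean feature per vertex and with classes $0,\dots,r$. Set $\Pr(e_i=1\mid j)=\frac15$ if $j\ge1$ and $i\in F_j$, and $\Pr(e_i=1\mid j)=\frac12$ otherwise. Choose the priors so that $\Pr(j)/\Pr(0)=2\,(5/8)^{|F_j|}$. Then
$$\frac{\Pr(j,\mathbf e)}{\Pr(0,\mathbf e)}=2\cdot4^{-\sum_{i\in F_j}e_i}.$$
So class 0 is predicted exactly when every edge contains a feature with value 1. For $\mathbf a=(1,\dots,1)$, the PI-explanations are the minimal transversals. The size of the NBC is polynomial in that of the hypergraph.

In both parts below, we may assume that $\mathcal H$ has at least one edge and no empty edge, and that $\mathcal G\ne\emptyset$. In the remaining cases, it is immediate whether $\mathcal G=\mathrm{Tr}(\mathcal H)$.

*Part 1.* Suppose that an algorithm lists the PI-explanations in time $2^{K^{o(1)}}(LQ)^c$, where $c\ge1$. Fix $q$ and construct $\mathcal H$ by (F1). As in [15, Lemma 5.2], compute by exhaustive search the family $\mathcal G$ of minimal transversals of $\mathcal H$ with at most $2q$ vertices. Then $\varphi$ is unsatisfiable exactly when $\mathcal G=\mathrm{Tr}(\mathcal H)$.

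Let $\mathcal H_{\min}$ be the family of inclusion-minimal edges of $\mathcal H$. The map $\mathrm{Tr}$ is an involution on antichains, so $\mathcal G=\mathrm{Tr}(\mathcal H)$ if and only if $\mathrm{Tr}(\mathcal G)=\mathcal H_{\min}$.

Build the NBC of $\mathcal G$. For fixed $q$, both $K$ and $L$ are polynomial in $m$, and so $2^{K^{o(1)}}=2^{o(m)}$. If $\varphi$ is unsatisfiable, then $Q\le2^{m/q+o(m)}$, and for large $m$ the algorithm halts within $2^{(c+1)m/q}$ steps. Run it for that many steps, and answer "unsatisfiable" exactly when it halts with output $\mathcal H_{\min}$.

This decides $\varphi$ in time $2^{O(cm/q)+o(m)}$, with an absolute constant in the $O$. Since $q$ is arbitrary, ETH fails.

*Part 2.* Construct $\mathcal H$ and $\mathcal G$ by (F2). Build the NBC of $\mathcal H$, and take $\mathcal X=\mathcal G$. A fresh set exists exactly when $\varphi$ is satisfiable. The quantities $K$, $L$ and $N$ are bounded by some $M=2^{\Theta(m^{2/3}(\log m)^{1/3})}$. An algorithm with the stated bound would therefore take time
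$$M^{O(1)+o(\sqrt{\log M/\log\log M})}=2^{o(m)},$$
contrary to ETH. ∎
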